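# Optimal Quantum Dynamic Gibbs Sampling and Online Learning via Lazy Poisson Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a quantum computer can run the exponential weights algorithm over $n$ experts, given quantum access to the rewards of past rounds. The task is to sample from a Gibbs distribution that an adaptive adversary keeps changing. With $T$ rounds and step size $T^{-1/2}$, the best known cost per round was $\tilde O(\sqrt n\,T^{1/4})$. Bouland, Getachew, Jin, Sidford and Tian asked whether $\tilde O(\sqrt n)$ is possible. We give a method, Lazy Clock Sampling, whose amortized time per round is $\tilde O(\sqrt n)$, and we prove a matching lower bound. We then apply it to three models: expert advice, general-sum games and zero-sum games. In particular, when there are many experts, regret $R$ against an adaptive adversary costs $\tilde\Theta(\sqrt n\,T^{3/2}/R)$ queries. When there are many actions, an $\epsilon$-coarse correlated equilibrium of a $P$-player game costs $\tilde\Theta(P\sqrt n/\epsilon^2)$ queries.

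## 1 Introduction

Exponential weights is one of the basic methods of learning theory. It underlies expert advice and boosting (Littlestone and Warmuth 1994; Freund and Schapire 1997), sublinear game solvers (Grigoriadis and Khachiyan 1995) and no-regret dynamics (Cesa-Bianchi and Lugosi 2006). In each of $T$ rounds it draws one of $n$ experts from the Gibbs distribution of the cumulative rewards, scaled by a step size $\eta\approx T^{-1/2}$. The direct implementation takes time $O(n)$ per round. Quantum implementations with a $\sqrt n$ dependence were given by Li et al. (2019), van Apeldoorn and Gilyén (2019) and Rebentrost et al. (2021). The fastest of these takes $\tilde O(\sqrt n\,T^{1/2})$ per round. Bouland et al. (2023) then reached $\tilde O(\sqrt n\,T^{1/4})$, and Gao et al. (2023) obtained the corresponding rate for games.

All of these methods pay for the speedup in $n$ with a power of $T$. The loss looks natural. The distribution can change substantially every $\sqrt T$ rounds, and evaluating the weight of one expert takes about $\sqrt T$ queries. Bouland et al. (2023, Section 1.4) left the following question open: **can a changing Gibbs distribution be sampled at cost $\tilde O(\sqrt n)$ per round, or does a query lower bound rule this out?**

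We show that the amortized cost is $\tilde\Theta(\sqrt n)$. Our algorithm gives each expert a Poisson clock and ignores the expert until its clock is about to ring. An expert can reach this point only if its recent weight is significant compared with its earlier weight. This can usually be ruled out from a short piece of the history. Our contributions are as follows.

1. For every $\eta\le1$, we give a sampler with total time $\tilde O((1+\eta T)\sqrt{nT}+T)$ against adaptive adversaries. The leading term improves on Bouland et al. (2023) by a factor $\sqrt{\eta T}$. A matching lower bound holds already for samples from one fixed distribution.
2. We determine the trade-off between regret and quantum queries for expert advice. For $n\ge\tilde\Omega(T)$, their product is $\tilde\Theta(\sqrt n\,T^{3/2})$. The lower bound holds for every learner.
3. We compute $\epsilon$-coarse correlated equilibria with $\tilde O(P\sqrt n/\epsilon^2)$ queries. This improves the $\tilde O(P\sqrt n/\epsilon^{2.5})$ bound of Li et al. (2025) and is optimal for $n\ge\max\{P,\epsilon^{-4}\}$. For $n_1\times n_2$ zero-sum games, the running time is $\tilde O(\sqrt{n_1+n_2}/\epsilon^2)$, with no additive term.

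The Appendix contains the auxiliary results and all proofs.

## 2 Related Work

The closest work is that of Bouland et al. (2023), whose Problem 1 is the problem studied here. They maintain an overestimate of the distribution, refresh it about every $1/\eta$ rounds, and spend $\tilde O(\sqrt n\,T\eta^{3/2})$ per operation. Gao et al. (2023) draw batches of samples, building on the multi-sampling method of Hamoudi (2022). Li et al. (2025) extend this line of work to general-sum games and prove an $\Omega(P\sqrt n)$ lower bound. In these methods, each evaluation of a weight uses the whole history. Our searches mostly use short parts of it.

A recent preprint (arXiv:2612.39580) solves $n\times n$ zero-sum games with $\tilde O(n\epsilon^{-4/3})$ queries, a bound that is smaller than ours at very high accuracy. It also proves a lower bound of $\Omega(\sqrt{n/\epsilon})$ for $n\ge1/\epsilon$.

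Several of our tools are known.

- Sampling by persistent Poisson clocks is the next reaction method (Gibson and Bruck 2000; Anderson 2007).
- Noisy dyadic sums come from private counting (Dwork et al. 2010). Dyadic refresh schedules are used in interior point methods (Lee and Vempala 2021).
- Our search routine is a form of variable-time search (Ambainis 2010; Ambainis et al. 2023).
- Our estimator uses Gaussian phase estimation (Chen et al. 2025), a random phase offset (van Apeldoorn et al. 2023) and Gaussian cloning (Brennan et al. 2018).
- Our lower bounds follow the hidden-column approach of Chen and de Wolf (2023).

The new ingredients are the tests that detect a clock about to ring, and the amortized bound on their cost (Lemma 1).

## 3 Preliminaries

We use the model of Bouland et al. (2023) and Chen and de Wolf (2023). A classical computer runs quantum circuits and has a memory that it writes classically and reads in superposition (QRAM). Real numbers have polylogarithmically many bits and, as in those papers, rounding is ignored. A query takes unit time, so time bounds are also query bounds. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $n,T,P,1/\epsilon,1/\delta$.

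**Definition 1 (Dynamic Gibbs sampler).** Fix $n\ge2$, $T\ge 1$, $\eta\in(0,1]$ and $\delta\in(0,1/2)$. In round $t$ the sampler outputs $j_t\in[n]$. A possibly randomized adversary, who sees only $j_1,\dots,j_t$, then chooses $a_t\in[-1,1]^n$. From then on, the sampler may use the oracle $|s,j,z\rangle\mapsto|s,j,z\oplus a_s(j)\rangle$ for $s\le t$. Define the scores and the Gibbs distribution by
$$S_t(j)=\eta\sum_{s\le t}a_s(j),\qquad p_t(j)=\frac{e^{S_{t-1}(j)}}{\sum_i e^{S_{t-1}(i)}}.$$
The *ideal sampler* draws $j_t$ from $p_t$, conditionally on the past. A sampler has *error* $\delta$ if, for every adversary, the whole transcript is within total variation distance $\delta$ of the ideal one.

We measure total time, so the cost is amortized over both updates and samples. This is the cost that a game solver pays. In the formulation of Bouland et al. (2023), $a_t$ is a chosen row of a fixed matrix. Storing the row indices reduces that case to ours.

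We now introduce the three models.

**Prediction with Expert Advice.** The learner interacts as in Definition 1, except that $a_t$ may depend only on $j_1,\dots,j_{t-1}$ and on the adversary's coins. Its regret is $\max_j\sum_t a_t(j)-\sum_t a_t(j_t)$.

**General-Sum Games.** There are $P$ players with at most $n$ actions each and payoffs in $[-1,1]$. A quantum query returns the payoff of one player at one action profile. A distribution over profiles is an *$\epsilon$-coarse correlated equilibrium* ($\epsilon$-CCE) if no player gains more than $\epsilon$ in expectation by switching to a fixed action. The algorithm must output a classical description of such a distribution.

**Zero-Sum Games.** The column player receives $A_{ij}$ from the row player, where $A\in[-1,1]^{n_1\times n_2}$. Mixed strategies $(v,u)$ form an *$\epsilon$-Nash equilibrium* if $\max_j(A^\top v)_j-\min_i(Au)_i\le\epsilon$.

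## 4 Lazy Clock Sampling Algorithm

Let $b=\min\{\lfloor1/\eta\rfloor,T\}$, and let $B$ be the least power of two with $bB\ge T$. Then $B=O(1+\eta T)$ and $bB\le4T$. We pad the sequence with zero rewards and divide it into *phases* $\tau=0,\dots,B-1$ of $b$ rounds each. Write $s_\tau=S_{\tau b}$. Each score changes by at most $1$ during a phase. For a large constant $C_0$, put
$$\Lambda=C_0\ln(2nT/\delta),\qquad H=b\Lambda .$$

A *dyadic interval* is a set of phases $[cL,(c+1)L)$, where $c$ is an integer and $L$ is a power of two. The binary expansion of $\tau$ splits $[0,\tau)$ into dyadic intervals of distinct lengths, which we call the *pieces* of $\tau$. A *reading* of expert $j$ on an interval of rounds is the increment of its score over that interval, plus independent $\mathcal N(0,\Lambda^{-2})$ noise. Lemma 3 shows how to produce readings.

Each expert $j$ has three objects attached to it.

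- Its *table* holds one reading for each finished dyadic interval. Let $\hat s_\tau(j)$ be the sum of the table entries over the pieces of $\tau$.
- It has an independent unit-rate Poisson process on $(0,\infty)$, with first point $E_j$.
- Its *clock* is
$$C_\tau(j)=H\sum_{u=0}^{\tau}e^{\hat s_u(j)-\nu_u},\qquad C_{-1}(j)=0,$$
where $\nu_u$ is the algorithm's estimate of $\ln\sum_i e^{s_u(i)}$.

The algorithm computes these objects only for a set $\mathcal A$ of *awake* experts. For the other experts it uses only $E_j$, which it reads from a random string (Lemma 5).

> **Algorithm 1: Lazy Clock Sampling**
>
> Set $\mathcal A=\emptyset$ and $\nu_0=\ln n$. For $\tau=0,\dots,B-1$:
>
> 1. **Wake-up step.** Run the search of Lemma 4 with the tests below, and add its output to $\mathcal A$.
> 2. **Clock step.** Update the table and clock of each $j\in\mathcal A$. Form a list with one copy of $j$ for each point of its process in $(C_{\tau-1}(j),C_\tau(j)]$, and shuffle the list. If its length is $N_\tau$, set $\nu_{\tau+1}=\nu_\tau+\ln(N_\tau/H)$.
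> 3. **Sampling step.** In each round of the phase, take unused entries of the list in order until one is accepted, and output it. For an entry $j$, let $Y$ be the sum of fresh readings of $j$: one on each piece of $\tau$, and one on the finished rounds of the current phase. Accept with probability $\min\{1,e^{Y-\hat s_\tau(j)-3}\}$.
>
> If a list runs out, or the time bound of Theorem 1 is exceeded, output expert $1$ in all remaining rounds.

The wake-up step must find each expert before its clock reaches $E_j$. For a set $I$ of phases, define
$$w_u(j)=\frac{eH\,e^{s_u(j)-\nu_u}}{E_j},\qquad W_j(I)=\sum_{u\in I,\ u\ge0}w_u(j).$$
If $|\hat s_u(j)-s_u(j)|\le1$ for all $u\le\tau$, then
$$C_\tau(j)\le E_j\,W_j([0,\tau])\le e^2C_\tau(j).\tag{1}$$
Thus $j$ may sleep as long as $W_j([0,\tau])<1$.

For $\tau\ge1$, let $2^{\ell(\tau)}$ be the largest power of two dividing $\tau$, and let $K_\tau=(\tau-2^{\ell(\tau)},\tau]$. Set
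$$\ell(0)=\log_2B,\qquad \gamma=\frac1{1+\log_2B},\qquad \kappa=\frac{\gamma}{2e^4}.$$
In phase $\tau$, an expert $j$ must pass the following tests in order.

* **First test.** Accept if $j\notin\mathcal A$.
* **Test at scale $L$, for $L=1,2,4,\dots,B$.** If $L$ divides $\tau$, accept. Otherwise, estimate $s_\tau(j)$ within $\pm B/L$, and estimate every difference $s_\tau(j)-s_u(j)$ with $u\in(\tau-L,\tau]$, $u\ge0$, within $\pm1$. Let $\tilde W_j$ be the resulting estimate of $W_j$. Accept if
$$\tilde W_j(K_\tau)\ \ge\ \frac{\gamma}{2e^2}\max\big\{\tilde W_j((\tau-L,\tau]),\ e^{-B/L}\big\}.\tag{2}$$
* **Last test.** Estimate $W_j([0,\tau])$ within a factor $e$. Accept if the estimate is at least $e^{-2}$.

The test at scale $L$ costs $\tilde O(L)$. It checks that the recent weight of $j$ is a noticeable part of its weight over the last $L$ phases, and that this weight is not far below the threshold. The next lemma shows that an expert cannot satisfy both conditions often, whatever the adversary does.

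**Lemma 1.** *Let $w_0,\dots,w_{B-1}>0$, and let $W(I)$ be the sum of those $w_u$ with $u\in I$. Let $L\le B$ be a power of two. Call a phase $\tau$ $L$-suspicious if $L$ divides $\tau$, or if*
$$W(K_\tau)\ge\kappa\max\big\{W((\tau-L,\tau]),\ e^{-2B/L}\big\}.\tag{3}$$
*Then the number of $L$-suspicious phases with $W([0,\tau-1])<1$ is $O\big((B/L)^2\log^3(2B)\big)$.*

The cost of a quantum search depends on the sum of the *squared* costs of testing the items. By Lemma 1, one expert contributes only $\tilde O(B^2)$ to this sum over all $B$ phases together. That is the squared cost of evaluating its score once. This leads to our main theorem.

**Theorem 1.** *Algorithm 1 is a dynamic Gibbs sampler with error $\delta$. Its total time is*
$$\tilde O\big((1+\eta T)\sqrt{nT}+T\big).$$

**Theorem 2.** *There is a constant $C$ such that, if $\eta T\ge C\ln(nT)$, then every dynamic Gibbs sampler with error at most $1/10$ makes*
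$$\tilde\Omega\big(\min\{\eta T\sqrt{nT},\ nT\}\big)$$
*queries. This holds even if all rewards are fixed in advance.*

For $\eta=\tilde\Theta(T^{-1/2})$, both bounds equal $\sqrt n$ per round up to logarithmic factors. The term $nT$ in Theorem 2 is the cost of reading the whole input. Some condition on $\eta T$ is necessary there. When $\eta T=O(1)$, the Gibbs distribution is within a constant factor of uniform, and no search is needed.

## 5 Implications for Some Specific Models

In each model, we only have to choose the rewards, $\eta$ and $T$ in Theorem 1.

### 5.1 Prediction with Expert Advice

**Theorem 3.** *(a) If $4\sqrt{T\ln n}\le R\le T$, there is a quantum learner with expected regret at most $R$ against every adaptive adversary and total time $\tilde O(\sqrt n\,T^{3/2}/R+T)$.*

*(b) Suppose $\sqrt T\le R\le T/6$ and $n\ge CT\ln^2T$ for a large constant $C$. Then every quantum learner with this guarantee makes $\Omega\big(\sqrt n\,T^{3/2}/(R\ln T)\big)$ queries.*

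For $n\ge T$, the additive term in (a) is dominated by the first term, so the two bounds match. In particular, the optimal regret $O(\sqrt{T\ln n})$ is attained in amortized time $\tilde O(\sqrt n)$ per round.

### 5.2 General-Sum Games

**Theorem 4.** *(a) An $\epsilon$-CCE can be computed with probability $1-\delta$ using $\tilde O(P\sqrt n/\epsilon^2)$ queries and time $\tilde O(P^2\sqrt n/\epsilon^2)$.*

*(b) Suppose $\epsilon$ is below a small constant, $n\ge\epsilon^{-4}$ and $2\le P\le n$. Then every algorithm that succeeds with probability $2/3$ makes $\Omega\big(P\sqrt n/(\epsilon^2\ln^2n)\big)$ queries.*

The rewards of one player are generated by the samples of the others. Part (a) therefore needs the guarantee of Theorem 1 against adaptive adversaries.

### 5.3 Zero-Sum Games

**Theorem 5.** *For all $n_1,n_2$ and $\epsilon\in(0,1)$, an $\epsilon$-Nash equilibrium can be computed with probability $1-\delta$ in time $\tilde O(\sqrt{n_1+n_2}/\epsilon^2)$.*

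This bound counts all gates and classical operations. The classical algorithm of Grigoriadis and Khachiyan (1995) takes time $\tilde O((n_1+n_2)/\epsilon^2)$. So the quadratic speedup in the dimension comes with no polynomial loss in $\epsilon$, for any values of the parameters.

## 6 Conclusion

We have shown that exponential weights can be run in amortized quantum time $\tilde O(\sqrt n)$ per round, and that this is optimal. This gives tight query bounds for expert advice and for coarse correlated equilibria when $n$ is large.

Several questions remain. First, Theorem 3(b) uses an adaptive adversary and more experts than rounds. What is the trade-off without these conditions? Second, our time bounds use QRAM, and we do not know how much of it is necessary. Third, does a similar bound hold for matrix exponential weights, where there is no fixed set of experts to attach clocks to?

## A Auxiliary Lemmas

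We call a quantity *negligible* if it is at most $(nT\Lambda)^{c_1}e^{-c_2\Lambda}$ for absolute constants $c_1,c_2>0$. When $C_0$ is large enough, the negligible terms in the proof of Theorem 1 sum to at most $\delta$. Lemmas 2, 5 and 6 are known. The others are proved in Appendix B.

**Lemma 2 (Amplitude estimation, Brassard et al. 2002).** *Let $\sigma>0$, and fix an interval of finished rounds within $L$ phases. There is a quantum circuit of time $\tilde O(1+L/\sigma)$ that, on input $j$, estimates the increment of the score of $j$ on this interval within $\pm\sigma$, except with negligible probability.*

**Lemma 3 (Readings).** *Fix an expert and an interval of finished rounds within $L\ge1$ phases. A sequence of $N$ requests for independent readings can be served online in total time $\tilde O(N+L\sqrt N)$, up to negligible total variation error. The number $N=\tilde O(T)$ need not be known in advance.*

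**Lemma 4 (Staged search).** *For $i=0,\dots,I$, with $I=O(\log 2T)$, let test $i$ be a quantum circuit of time $\tilde O(2^i)$ that accepts $j\in[n]$ with probability $\pi_i(j)$. Put*
$$\pi(j)=\prod_{i=0}^I\pi_i(j),\qquad \mu_{-1}=n,\qquad \mu_i=\sum_j\prod_{h\le i}\pi_h(j),\qquad V=\sum_{i=0}^I4^i\mu_{i-1}.$$
*There is an algorithm that does not know these quantities and, except with negligible probability, outputs a set $F$ such that:*

1. *$F$ contains every $j$ with $\pi(j)\ge1/2$;*
2. *$F$ contains no $j$ for which $\pi(j)$ is negligible;*
3. *the time used is $\tilde O\big(\sqrt{V(1+|F|)}\big)$.*

**Lemma 5 (Random strings, Apers and de Wolf 2022).** *A quantum algorithm of time $q$ with quantum access to a uniformly random string can be simulated without the string in time $\tilde O(q)$, using QRAM, with negligible error.*

The simulation draws a $2q$-wise independent hash function at the start (Christiani et al. 2015). Such a function cannot be distinguished from a random one by $q$ queries (Zhandry 2012). The lemma therefore also applies when the algorithm interacts with an adversary.

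**Lemma 6 (Exponential weights, Cesa-Bianchi and Lugosi 2006).** *For every reward sequence and $\eta\le1$,*
$$\max_j\sum_ta_t(j)-\sum_t\langle p_t,a_t\rangle\le\frac{\ln n}{\eta}+\eta T.$$

Our lower bounds use the following problem. Let $r,m\ge2$ be even. An input of $\mathrm{Planted}(k,r,m)$ consists of $k$ blocks of $r$ columns, and column $j$ is a string $x_j\in\{\pm1\}^m$. In each block, exactly one column is *planted* and has sum $2$. All other columns have sum $0$. A query returns one entry.

**Lemma 7.** *(a) Finding all planted columns with probability $2/3$ on every input takes $\Omega(km\sqrt r)$ queries.*

*(b) Suppose a $Q$-query algorithm outputs at most $4k$ columns. Suppose also that, on a uniformly random input, the expected number of planted columns in its output is at least $pk$. Then $Q+4km=\Omega\big(pkm\sqrt r/\ln(2k)\big)$.*

## B Omitted Proofs

### B.1 Proof of Lemma 1

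There are $B/L$ multiples of $L$. Group the other suspicious phases by the value of $\ell(\tau)$ and by the interval $[cL,(c+1)L)$ that contains them. There are at most $(B/L)\log_2B$ groups.

Let $\tau_1<\dots<\tau_r$ be the phases of one group that satisfy $W([0,\tau-1])<1$. The sets $K_{\tau_i}$ are disjoint. They lie in $[cL,(c+1)L)$ because $2^{\ell(\tau_i)}<L$. Hence $K_{\tau_1},\dots,K_{\tau_i}\subseteq(\tau_i-L,\tau_i]$.

Put $y_i=\sum_{h\le i}W(K_{\tau_h})$. By (3),
$$y_1\ge\kappa e^{-2B/L},\qquad y_i-y_{i-1}\ge\kappa y_i .$$
The second inequality gives $y_i\ge e^\kappa y_{i-1}$. If $r\ge2$, we also have $y_{r-1}\le W([0,\tau_r-1])<1$. Therefore
$$r\le2+\frac{2B/L+\ln(1/\kappa)}{\kappa}=O\big((B/L)\log^2(2B)\big).$$
Multiplying by the number of groups proves the lemma. ∎

### B.2 Proof of Theorem 1

By Lemmas 3 and 5, we may assume that the readings are exactly Gaussian and that the $E_j$ are independent. We analyze the algorithm without its time limit and show that the limit is exceeded with negligible probability.

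We first study the *eager process*, which is Algorithm 1 with $\mathcal A=[n]$ and no wake-up step. We then show that Algorithm 1 reproduces it.

**Step 1: The eager process is correct.** The difference $\hat s_\tau(j)-s_\tau(j)$ depends only on the table noise, and it is a centered Gaussian of variance at most $1/\Lambda$. Except with negligible probability,
$$|\hat s_\tau(j)-s_\tau(j)|\le1\quad\text{for all } j,\tau.\tag{4}$$
Fix table noise that satisfies (4).

The increment $\lambda_\tau(j)=C_\tau(j)-C_{\tau-1}(j)$ is determined by the history before phase $\tau$. That history depends on the Poisson process of $j$ only through its points in $(0,C_{\tau-1}(j)]$. By induction on $\tau$, given the history, the parts of the processes beyond the clocks are independent unit-rate Poisson processes. So the numbers of copies in the list of phase $\tau$ are independent Poisson variables with means $\lambda_\tau(j)$. Equivalently, the list consists of the first $N_\tau$ terms of an infinite i.i.d. sequence with law proportional to $\lambda_\tau$, where $N_\tau\sim\mathrm{Poisson}(\sum_j\lambda_\tau(j))$ is independent of the sequence.

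Let $Z_\tau=\sum_je^{s_\tau(j)}$. We claim that, except with negligible probability, every phase satisfies
$$|\nu_\tau-\ln Z_\tau|\le3,\qquad e^{-4}H\le\sum_j\lambda_\tau(j)\le e^4H,\qquad e^{-5}H\le N_\tau\le e^5H.\tag{5}$$
The first bound holds for $\tau=0$. Together with (4), it implies the second. Since $H\ge\Lambda$, the variable $N_\tau$ is then within a factor $e$ of its mean, except with negligible probability. This gives the third bound and also
$$\Big|\nu_{\tau+1}-\ln\sum_je^{\hat s_\tau(j)}\Big|\le1.$$
By (4) and $|\ln Z_{\tau+1}-\ln Z_\tau|\le1$, the first bound holds for $\tau+1$.

Now consider an entry $j$ examined in round $t$ of phase $\tau$. We have $Y=S_{t-1}(j)+G$ with $G\sim\mathcal N(0,v)$, where $v\le1/\Lambda$ does not depend on $j$. Put $x=S_{t-1}(j)-\hat s_\tau(j)-3$, so that $x\in[-5,-1]$. The acceptance probability $\mathbb E\min\{1,e^{x+G}\}$ lies between
$$e^x\big(e^{v/2}-\mathbb E[e^G\mathbf 1_{G>1}]\big)\quad\text{and}\quad e^{x+v/2}.$$
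The subtracted term equals $e^{v/2}\Pr(\mathcal N(v,v)>1)$ and is negligible.

Hence the acceptance probability is at least $e^{-6}$. Up to a negligible relative error, its product with $\lambda_\tau(j)$ is proportional to $e^{S_{t-1}(j)}$. Rejection sampling from the infinite sequence therefore returns an expert whose law, given the past, is negligibly far from $p_t$.

A round uses more than $e^{-5}\Lambda$ entries with negligible probability. By (5), the list then suffices for all $b$ rounds of the phase. Summing over the rounds, the transcript of the eager process is negligibly far from the ideal one.

**Step 2: Few clocks come close to ringing.** Call $j$ *near* if $E_j\le e^5C_{B-1}(j)$. Condition on the full history of the eager process, and assume (5). At most $e^5HB$ experts have appeared in a list. For the others, the variables $E_j-C_{B-1}(j)$ are independent standard exponentials. These experts are thus near independently, with probabilities at most $e^5C_{B-1}(j)$. The probabilities sum to at most $e^9HB$. By the Chernoff bound, except with negligible probability,
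$$\#\{\text{near experts}\}=O(HB)=\tilde O(T).\tag{6}$$

**Step 3: Algorithm 1 agrees with the eager process.** Run both with the same noise variables, Poisson processes, shuffles, acceptance coins and adversary coins. Assume that (4)–(6) hold and that every search has the properties in Lemma 4. We prove by induction that the two runs agree and that, after the wake-up step of phase $\tau$,
$$W_j([0,\tau])<e^{-\gamma\ell(\tau)}\quad\text{for all }j\notin\mathcal A.\tag{7}$$
By (1), inequality (7) gives $C_\tau(j)<E_j$ for every sleeping expert. So the two lists of phase $\tau$ coincide, and it is enough to prove (7).

Let $j$ be asleep at the start of phase $\tau$, with $W_j([0,\tau])\ge e^{-\gamma\ell(\tau)}\ge e^{-1}$. We show that $j$ passes every test whenever the estimates are accurate. This is clear for the first test, the last test, and the scales that divide $\tau$. In particular, the case $\tau=0$ is done.

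For $\tau\ge1$, put $\tau'=\tau-2^{\ell(\tau)}$. Then $\ell(\tau')\ge\ell(\tau)+1$, so (7) at phase $\tau'$ gives $W_j([0,\tau'])\le e^{-\gamma}W_j([0,\tau])$. Since $1-e^{-\gamma}\ge\gamma/2$,
$$W_j(K_\tau)\ge\frac\gamma2W_j([0,\tau])\ge\frac\gamma2\max\big\{W_j((\tau-L,\tau]),\ e^{-1}\big\}.\tag{8}$$
The estimates at scale $L$ have the form
$$\tilde w_u(j)=w_u(j)\,e^{\zeta+\zeta_u},\qquad |\zeta|\le B/L,\quad|\zeta_u|\le1,\tag{9}$$
where $\zeta$ is the same for all $u$. Combining (8) and (9) gives (2). Hence $\pi(j)\ge1/2$, the search wakes $j$, and (7) follows.

We also record two consequences of passing a test with accurate estimates.

- By (9), condition (2) implies (3) for $W_j$. So an expert passes the test at scale $L$ only if the phase is $L$-suspicious for it.
- An expert passes the last test only if $W_j([0,\tau])\ge e^{-3}$. By (1), it is then near.

By the second fact, property 2 of Lemma 4 and (6),
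$$|\mathcal A|\le\min\{n,\tilde O(T)\}.\tag{10}$$

**Step 4: Cost of the searches.** At scale $L$, Lemma 2 estimates $s_\tau(j)$ within $\pm B/L$ in time $\tilde O(L)$. For the differences, we estimate the increment on every dyadic interval inside the last $L$ finished phases, each within $\pm1/(2\log_2B+2)$. These intervals have total length $O(L\log 2B)$, and each difference is a sum of at most $2\log_2B+2$ of the increments. So the test at scale $L$ takes time $\tilde O(L)$. In the same way, the last test takes time $\tilde O(B)$.

Number the tests so that the first is test $0$, scale $L$ is test $1+\log_2L$, and the last is test $I=2+\log_2B$. Let $V_\tau$ be the value of $V$ in phase $\tau$. Let $n_{\tau,L}$ be the number of experts that are asleep at the start of phase $\tau$ and for which $\tau$ is $L$-suspicious. By Step 3,
$$V_\tau=O\Big(n+\sum_LL^2n_{\tau,L}\Big),$$
where the negligible failure probabilities of the tests are absorbed in the term $n$.

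By (7), an expert asleep at the start of phase $\tau$ has $W_j([0,\tau-1])<1$. Lemma 1 holds for every sequence, so $\sum_\tau n_{\tau,L}=\tilde O(nB^2/L^2)$. Thus $\sum_\tau V_\tau=\tilde O(nB^2)$.

The sets $F_\tau$ returned by the searches are disjoint. By Lemma 4, Cauchy–Schwarz and (10), the searches take total time
$$\tilde O\Big(\sum_\tau\sqrt{V_\tau(1+|F_\tau|)}\Big)\le\tilde O\Big(\sqrt{nB^2\,(B+|\mathcal A|)}\Big)=\tilde O\big(B\sqrt{nT}\big).$$

**Step 5: Remaining costs.** The table and clock of one expert cost $\tilde O(B)$ over the whole run. By (10), the total is $\tilde O(B\min\{n,T\})\le\tilde O(B\sqrt{nT})$.

By (5), the lists contain $N=\tilde O(T)$ entries in all. Forming the lists and taking the readings inside the current phase cost $\tilde O(1)$ per entry.

It remains to count the fresh readings on dyadic intervals. Fix a length $L$, and let $N_{j,D}$ be the number of requests for expert $j$ on a dyadic interval $D$ of that length. There are at most $nB/L$ such pairs $(j,D)$, and $\sum_{j,D}N_{j,D}\le N$. By Lemma 3 and Cauchy–Schwarz, these requests cost
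$$\tilde O\Big(N+L\sum_{j,D}\sqrt{N_{j,D}}\Big)\le\tilde O\big(N+\sqrt{LBnN}\big)\le\tilde O\big(T+B\sqrt{nT}\big).$$
There are $O(\log 2B)$ lengths, and $B=O(1+\eta T)$. This completes the proof. ∎

### B.3 Proof of Lemma 3

Let $\mu\in[-1,1]$ be the average reward of the expert on the interval. We first show how to sample from $\mathcal N(\mu,\sigma^2)$ in time $\tilde O(1+1/\sigma)$. We may assume $\sigma\le1/\Lambda$, since further Gaussian noise can be added classically.

With $O(1)$ queries we can prepare a qubit that is measured as $1$ with probability $(1+\mu)/2$. A unitary with acceptance probability $p$ can be converted into the controlled phase $e^{ip}$, up to error $\xi$, with $O(\log(1/\xi))$ uses (Gilyén et al. 2019). Hence the controlled phases $e^{\pm i\mu}$ cost $\tilde O(1)$ each.

Choose a power of two $M=\Theta(\Lambda/\sigma)$ and a uniform offset $u\in[0,2\pi/M)$. In time $\tilde O(M)$, prepare
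$$\sum_{-M/2\le x<M/2}c_x\,e^{ix(\mu-u)}|x\rangle,\qquad c_x\propto e^{-\sigma^2x^2}.$$
Measure it in the Fourier basis to get $y$, and output $\theta=2\pi y/M+u$, reduced to $[-\pi,\pi)$. The density of $\theta$ is
$$\frac1{2\pi}\Big|\sum_xc_xe^{ix(\mu-\theta)}\Big|^2.$$
Extending the sum to all integers changes this law negligibly. By Poisson summation,
$$\sum_{x\in\mathbb Z}e^{-\sigma^2x^2}e^{ixz}=\frac{\sqrt\pi}{\sigma}\sum_{l\in\mathbb Z}e^{-(z+2\pi l)^2/(4\sigma^2)}.$$
For $z=\mu-\theta$ we have $|z|\le\pi+1$, so the terms with $l\ne0$ sum to $O(e^{-1/\sigma^2})$. The square of the term $l=0$ is $e^{-(\theta-\mu)^2/(2\sigma^2)}$. So $\theta$ is negligibly far from $\mathcal N(\mu,\sigma^2)$.

The score increment $\Delta$ is $\mu$ times a known factor of at most $L$. For any $h\ge1$, we can therefore draw $X\sim\mathcal N(\Delta,\Lambda^{-2}/h)$ in time $\tilde O(L\sqrt h)$. Let $G_1,\dots,G_h$ be independent $\mathcal N(0,\Lambda^{-2})$ variables with average $\bar G$. The variables $X+G_i-\bar G$ are jointly Gaussian with mean $\Delta$ and covariance matrix $\Lambda^{-2}I$. They are thus $h$ independent readings. Producing batches of sizes $h=1,2,4,\dots$ as they are needed gives the stated time. ∎

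### B.4 Proof of Lemma 4

Let $G=\lceil\log_9n\rceil$ and $\alpha=1/(12(G+1))$. We build a circuit that outputs an index and a flag. Initially, it prepares the uniform superposition over $[n]$ with the flag set, and a counter $g$ equals $0$. For $i=0,\dots,I$, append test $i$ on fresh qubits, keeping the flag set only if the test accepts. Then repeat the following.

- Estimate the probability $\varphi$ that the flag is set within $\pm\alpha/2$, using $O(\Lambda/\alpha^2)$ runs.
- If the estimate is at least $\alpha$, move to the next $i$.
- Otherwise, if $9^g\ge n$, stop and output $F=\emptyset$.
- Otherwise, replace the circuit by one round of amplitude amplification applied to it, and increase $g$ by one.

After the last test, run the circuit $\lceil2\Lambda n/9^g\rceil$ times and output the set of flagged indices. We may assume that all estimates are accurate.

One round of amplification multiplies the flagged part of the state by $3-4\varphi$, up to sign. So at stage $i$, the circuit outputs a flagged $j$ with probability $\rho\prod_{h\le i}\pi_h(j)$, where $\rho$ does not depend on $j$. There are at most $G$ rounds. Each has $\varphi\le2\alpha$ and multiplies $\rho$ by a factor in $[9(1-6\alpha),9]$. Hence
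$$\frac{9^g}{2n}\le\rho\le\frac{9^g}{n}.$$

*Correctness.* If the procedure stops early, then $\rho\ge1/2$ and $\mu_i=\varphi/\rho\le4\alpha<1/2$. So no $j$ has $\pi(j)\ge1/2$.

Otherwise, the number of final runs times $\rho$ lies in $[\Lambda,2\Lambda+9]$. An index $j$ is then missed with probability at most $e^{-\Lambda\pi(j)}$, and it is output with probability at most $(2\Lambda+9)\pi(j)$. This proves properties 1 and 2.

*Time.* Let $g_i$ be the value of the counter when test $i$ is appended. The previous stage ended with $\varphi\ge\alpha/2$, so
$$3^{-g_i}\le\sqrt{2\mu_{i-1}/(\alpha n)}.$$
This also holds for $i=0$. Test $i$ and the reflections added in its stage contribute $\tilde O(2^i3^{g-g_i})$ to the time of the circuit. One run therefore always takes time $\tilde O(3^g\sqrt{V/n})$. This is $\tilde O(\sqrt V)$, because $3^g\le3\sqrt n$. So building the circuit costs $\tilde O(\sqrt V)$.

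If the final runs take place, then $n/9^g\le2\mu_I/\alpha$. They cost
$$\tilde O\Big(\sqrt V\big(1+\sqrt{n/9^g}\big)\Big)=\tilde O\big(\sqrt{V(1+\mu_I)}\big).$$
Finally, suppose $\mu_I\ge1$. While fewer than $\mu_I/2$ indices have been found, each run finds a new one with probability at least $\rho\mu_I/2$, since $\pi(j)\le1$ for all $j$. There are at least $\Lambda/\rho$ runs. By the Chernoff bound, $|F|\ge\mu_I/2$ except with negligible probability. This proves property 3. ∎

### B.5 Proof of Lemma 7

(a) Given all planted columns, we can compute the parity of the number of blocks whose planted column lies in the first half of the block. This function is the composition of three partial Boolean functions:

- parity on $k$ bits;
- deciding which half of an $r$-bit string contains its unique $1$;
- distinguishing sum $0$ from sum $2$ on $m$ signs.

Their quantum query complexities are $\Omega(k)$, $\Omega(\sqrt r)$ and $\Omega(m)$, by the adversary method (Ambainis 2002). Bounded-error quantum query complexity satisfies $Q(f\circ g)=\Theta(Q(f)Q(g))$ for partial Boolean functions (Høyer et al. 2007; Reichardt 2011; Kimmel 2013). This proves (a).

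(b) Given any input, randomly permute the blocks, the columns in each block, and the entries in each column. The result is a uniformly random input. Given the result, the permutation of the blocks is still uniform. So if we run the algorithm and undo the permutations, each fixed planted column is output with probability at least $p$.

Repeat this $\lceil\ln(3k)/p\rceil$ times, and read every column that is output. This finds all planted columns with probability at least $2/3$, using $O\big((Q+4km)\ln(2k)/p\big)$ queries. Now apply (a). ∎

### B.6 Proof of Theorem 2

Let $l=\ln(nT)$. Let $C_1$ be a large constant, and take $C$ larger still. Put
$$k=\min\big\{\lfloor n/2\rfloor,\lfloor T/(C_1l)\rfloor\big\},\qquad r=2\lfloor n/(2k)\rfloor.$$
Let $g=\sqrt{C_1kl/T}\le1$ if $r=2$, and let $g=2l$ otherwise. Let $m$ be the largest even integer that is at most $\min\{T/2,\ \eta T/(2g)\}$. The hypothesis ensures $k\ge1$ and $m\ge2$.

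Given an input of $\mathrm{Planted}(k,r,m)$, make each column an expert. Its rewards are its string repeated $\lfloor T/(2m)\rfloor$ times, followed by zeros. The remaining experts, fewer than $2k$, have zero rewards. In the last $T/2$ rounds, all planted experts have the same score, which is at least $\eta T/(2m)\ge g$. All other experts have score $0$.

In each block, guess the column that is output most often in these rounds. We check that all guesses are correct with probability at least $0.8$ under the ideal sampler.

*Case $r=2$.* Each block has Gibbs probability at least $1/(2k)$. It therefore receives at least $T/(8k)$ samples, except with probability $e^{-\Omega(C_1l)}$. Within a block, the planted column has probability at least $1/2+g/5$. By Hoeffding's inequality, the guess is wrong with probability $e^{-\Omega(C_1l)}$. A union bound over the blocks finishes this case. Since $k>n/4$, we have $km\sqrt r=\tilde\Omega(\min\{nT,\eta T\sqrt{nT}\})$.

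*Case $r>2$.* Now $k=\lfloor T/(C_1l)\rfloor$. Some sample is not planted with probability at most $nTe^{-2l}$. Every planted column is sampled, except with probability $ke^{-\Omega(C_1l)}$. Here $km\sqrt r=\tilde\Omega(\eta T\sqrt{nT})$.

A sampler with error $1/10$ therefore finds all planted columns with probability at least $2/3$. Lemma 7(a) gives the theorem. ∎

### B.7 Proof of Theorem 3

(a) Take $\eta=3\ln n/R\le1$ and $\delta=1/(4T)$. For the ideal sampler, $\mathbb E\,a_t(j_t)=\mathbb E\langle p_t,a_t\rangle$. By Lemma 6, the expected regret of Algorithm 1 is at most
$$R/3+3R/16+4T\delta\le R.$$
Theorem 1 gives the running time.

(b) Let $k=2T$ and $r=2\lfloor n/(2k)\rfloor$. Let $m$ be the largest even integer that is at most $T/(3R)$, and put $\beta=2/m\ge6R/T$. Given an input of $\mathrm{Planted}(k,r,m)$, make each column an expert, and give the remaining experts zero rewards.

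In round $t$, the adversary draws a fresh uniform $i_t\in[m]$. It sets $a_t(j)=0$ if $j$ was played in an earlier round, and $a_t(j)=x_j(i_t)$ otherwise. A reward query can be simulated with $O(1)$ input queries.

Let $D$ be the number of distinct planted experts that are played. Since $i_t$ is independent of $j_1,\dots,j_t$, the learner's expected total reward is $\beta\,\mathbb ED$.

At least $T$ planted experts are never played, and each such expert $j$ earns $X_j=\sum_tx_j(i_t)$. The best of them earns at least their average, which is at least
$$\beta T-\frac1T\sum_{j\text{ planted}}|X_j-\beta T|.$$
This has expectation at least $\beta T-2\sqrt T$. Hence $R\ge\beta T-2\sqrt T-\beta\,\mathbb ED$, and so
$$\mathbb ED\ge T-3R/\beta\ge k/4.$$

Output the experts that were played, and apply Lemma 7(b) with $p=1/4$. Since $n\ge CT\ln^2T$, the term $4km$ can be absorbed. We obtain
$$Q=\Omega\Big(\frac{km\sqrt r}{\ln T}\Big)=\Omega\Big(\frac{\sqrt n\,T^{3/2}}{R\ln T}\Big).\qquad∎$$

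### B.8 Proofs of Theorems 4 and 5

**Upper bounds.** Take $\eta=\epsilon/4$ and $T=\lceil C\epsilon^{-2}\ln(2nP/\delta)\rceil$. Each player runs Algorithm 1 with error $\delta/(2P)$. The reward $a_t(j)$ is that player's payoff for action $j$ against the actions of the others in round $t$. The profiles are stored in QRAM, so a reward query costs one payoff query and time $\tilde O(P)$.

Replace the samplers by ideal ones, one at a time, treating the other players as part of the adversary. This changes the law of the transcript by at most $\delta/2$. For ideal samplers, Lemma 6 and Azuma's inequality show that, with probability at least $1-\delta/2$, every player has regret at most
$$\frac{\ln n}{\eta}+\eta T+\sqrt{2T\ln(2P/\delta)}\le\epsilon T.$$
The uniform distribution over the $T$ profiles is then an $\epsilon$-CCE. By Theorem 1, each sampler uses $\tilde O(\sqrt n/\epsilon^2)$ steps. This proves Theorem 4(a).

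In a zero-sum game, adding the two CCE inequalities shows that the marginals of an $\epsilon$-CCE form a $2\epsilon$-Nash equilibrium. Taking $P=2$ and halving $\epsilon$ proves Theorem 5.

**Lower bound.** Let $m$ be the largest even integer that is at most $1/(8\epsilon)$, and put $\beta=2/m$. Let $k=4^s$ be the least power of four with $k\ge32m^2\ln(10m)$, and let $r=2\lfloor n/(2k)\rfloor$. Let $U=(J-2I)^{\otimes s}$, where $J$ is the $4\times4$ all-ones matrix. The matrix $U$ has entries $\pm1$, orthogonal rows, and row sums $\sqrt k$.

Given an input of $\mathrm{Planted}(k,r,m)$, let $c(j)$ be the block of column $j$. Define a zero-sum game with rows $(i,h,\pm)\in[m]\times[k]\times\{+,-\}$ by
$$A_{(i,h,\pm),\,j}=\tfrac12\big(x_j(i)\pm U_{h,c(j)}\big).$$
There are $2km\le n$ rows. Pad the game to size $n\times n$ with repeated rows and with columns equal to $-1$.

For a column strategy $u$, let $u^*$ be its mass on the planted columns, and let $\bar u\in\mathbb R^k$ be its vector of block masses. Averaging over $i$ and using $\|U\bar u\|_\infty\ge\|\bar u\|_2$ gives
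$$\min_{\text{rows}}Au\le\tfrac12\big(\beta u^*-\|\bar u\|_2\big).\tag{11}$$

Now let the input be uniformly random. By Hoeffding's inequality, with probability at least $0.9$, the average of $x_j(i)$ over the planted columns is at least $7\beta/8$ for every $i$. On this event, the uniform strategy on the planted columns earns at least $\frac12(7\beta/8-k^{-1/2})\ge3\beta/8$ against every row.

The column marginal $u$ of an $\epsilon$-CCE then earns at least $3\beta/8-2\epsilon\ge\beta/4$ against every row. By (11), $u^*\ge1/2$ and $\|\bar u\|_2\le\beta/2$.

Output the at most $4k$ columns with $u_j\ge1/(4k)$. The planted columns among them carry mass at least $1/4$ and lie in distinct blocks. By Cauchy–Schwarz, there are at least $1/(4\beta^2)=\Omega(k/\ln m)$ of them.

For $P$ players, let $\lfloor P/2\rfloor$ pairs play independent copies of this game, and give a leftover player zero payoff. Together, the copies form an input with $k'=\lfloor P/2\rfloor k$ blocks. In each copy, the conclusion above holds with probability at least $2/3-0.1$. So Lemma 7(b) applies with $p=\Omega(1/\ln m)$.

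Since $n\ge\epsilon^{-4}$ and $P\le n$, we have $\sqrt r=\Omega(n^{1/4}/\sqrt{\ln n})$ and $\ln(2k')=O(\ln n)$. The term $4k'm$ can therefore be absorbed, and
$$Q=\Omega\Big(\frac{k'm\sqrt r}{\ln^2n}\Big)=\Omega\Big(\frac{P\sqrt n}{\epsilon^2\ln^2n}\Big).$$
This proves Theorem 4(b). ∎
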